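# Linear Temporal-Instantaneous Representations with Sparse, Generic Lags Are Learnable from Nearly Linearly Many Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal representation learning describes language model activations as linear mixtures of $n$ concepts that influence one another within and across tokens. Its guarantee for this model rests on independent component analysis, where efficient methods are believed to need about $n^2$ samples. We show that sparse time-delayed relations can remove this quadratic cost.

Consider a well-conditioned linear model with at most as many concepts as activation dimensions. Suppose each concept has between one and $d$ time-delayed parents, and likewise children, and each such edge has randomly perturbed coefficients at $L\ge(d+1)(d+4)$ lags. For fixed $d$ and $L$, a polynomial-time algorithm recovers the concept directions and both kinds of relations to accuracy $\delta$, up to an indeterminacy inherent in the lag graph. It needs one stream of $O(n\delta^{-2}\log^2(n/\delta))$ tokens, which is optimal up to the logarithmic factors.

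The noise may be any martingale difference with bounded covariance, provided the activations have moderate norm and are excited in every direction. It may be Gaussian or dependent across concepts, and the instantaneous relations may be dense. The main tool is a perturbation bound for matrix inverses that holds even when the noise is far larger than the singular values to be resolved.

## 1 Introduction

Sparse autoencoders decompose the activations of a large language model (LLM) into features, one token at a time [2]. Song et al. [1] add a linear structural model in which concepts have time-delayed and instantaneous effects on each other. Their aim is a method that has a recovery guarantee and also scales to thousands of concepts. Three gaps separate their theory from this aim.

First, the guarantee concerns the population distribution. It bounds neither the number of tokens nor the computation.

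Second, its last step is independent component analysis (ICA) of the innovations. In dimension $n$, estimators given by low-degree polynomials need $n^2/\operatorname{polylog}(n)$ samples for ICA [3, Theorem 2.4]. The assumptions of [1] allow every lag matrix to be a multiple of the identity, in which case the problem is ICA itself.

Third, the innovations reveal only the product of the dictionary with the total instantaneous effects. Sparsity of the instantaneous graph alone cannot separate the two, because there is always an equivalent model with no instantaneous edges.

We show that sparse time-delayed relations close all three gaps when different edges have different coefficients across lags. Our contributions are:

1. For well-conditioned linear models with no more concepts than dimensions, bounded lag degree and diverse lag coefficients, we give an algorithm that uses $\tilde O(n/\delta^2)$ tokens of one dependent stream. It runs in polynomial time for fixed degree and lag order (Theorem 1).
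2. We show that the diversity condition holds for randomly perturbed coefficients with a number of lags independent of $n$ (Corollary 1). We also give graph conditions for recovering individual concepts and both causal graphs (Corollary 2).
3. We show that $\Omega(n/\delta^2)$ tokens are necessary, even with known dynamics and unlimited computation (Theorem 2).
4. We prove a perturbation bound for inverses under rank-one martingale noise that does not involve the operator norm of the noise (Lemma 1).

## 2 Problem Setting

Activations $x_t\in\mathbb R^m$ are generated from concepts $z_t\in\mathbb R^n$, with $n\le m$, by the equations of [1]:

$$
x_t=Az_t,\qquad z_t=Mz_t+\sum_{\tau=1}^L B_\tau z_{t-\tau}+\epsilon_t. \tag{1}
$$

The columns $a_j$ of $A$ are the concept directions. The matrix $M$ has zero diagonal and holds the instantaneous relations. The process is adapted to a filtration $(\mathcal F_t)$, such as the token history. Put $K=I-M$ and $W=KA^+$, where $A^+$ is the pseudoinverse.

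The *lag profile* of the pair $(i,j)$ is

$$
b_{ij}=\big((B_1)_{ij},\dots,(B_L)_{ij}\big)\in\mathbb R^L .
$$

The *lag graph* has an edge $j\to i$ when $b_{ij}\neq0$, and self-loops count. It is the graph obtained in [1] by pooling over lags. We write $\mathrm{ch}(j)$ and $\mathrm{pa}(i)$ for children and parents in this graph, and $d_j=|\mathrm{ch}(j)|$.

For a set $\mathcal I$ of concepts, define

$$
\gamma_{\rm in}(\mathcal I)=\min_{\|u\|=1}\Big\|\sum_{i\in\mathcal I}\sum_{j\in\mathrm{pa}(i)}u_{ij}b_{ij}\Big\| .
$$

This measures how far the profiles entering $\mathcal I$ are from linear dependence. Define $\gamma_{\rm out}(\mathcal I)$ in the same way from the edges leaving $\mathcal I$.

Unmarked norms are Euclidean or operator norms. Constants $c,C>0$ depend only on $d$, $L$ and a conditioning parameter $\kappa\ge1$, and may change from line to line.

**Remark on the Noise Model.** We do not assume that the components of $\epsilon_t$ are independent. Given the token history, an activation takes at most one value per vocabulary item. In contrast, $n$ independent nondegenerate components take at least $2^n$ values.

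## 3 Theoretical Guarantees

**Theorem 1 (Recovery from Nearly Linearly Many Tokens).** *Fix $d,L,\kappa$. There are $C,\delta_0>0$ such that the following holds for $n>d$ and $0<\delta\le\delta_0$ under A1–A5 below. The algorithm of Section 4 reads*

$$
T=\big\lceil C\,n\,\delta^{-2}\log^2(n/\delta)\big\rceil
$$

*consecutive activations and runs in time $\operatorname{poly}(m)\,(n/\delta)^{O(dL)}$. With probability at least*

$$
1-\frac1n-\Pr\Big(\max_{t\le T}\|z_t\|^2>\kappa n/\delta^2\Big),
$$

*it returns $\hat A,\hat W,\hat K,\hat B_\tau$ with the following property. After reordering the estimated concepts and the estimated equations, there are invertible matrices $S,S'$ such that:*

- *every column of $\hat A-AS$ and every row of $\hat W-S'W$ has norm at most $C\delta$;*
- *every entry of $\hat K-S'KS$ and of $\hat B_\tau-S'B_\tau S$ has absolute value at most $C\delta$.*

*The matrices $S,S'$ and their inverses have norm at most $C$, and*

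$$
S_{kj}=0\ \text{ unless }\ \mathrm{ch}(k)\subseteq\mathrm{ch}(j),\qquad S'_{ik}=0\ \text{ unless }\ \mathrm{pa}(k)\subseteq\mathrm{pa}(i). \tag{2}
$$

- **A1 (Conditioning).** The singular values of $A$ and $K$ lie in $[1/\kappa,\kappa]$, and $\|b_{ij}\|\le\kappa$.
- **A2 (Martingale noise).** $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1}]\preceq\kappa I$.
- **A3 (Excitation).** For every $\mathcal F_t$-measurable unit vector $v\in\mathbb R^{nL}$, we have $\Pr\big(|\langle v,(z_{t+1},\dots,z_{t+L})\rangle|\ge1/\kappa\mid\mathcal F_t\big)\ge1/\kappa$.
- **A4 (Sparse lag graph).** Every concept has between $1$ and $d$ children and between $1$ and $d$ parents.
- **A5 (Diverse profiles).** With $p=4d+9/2$, the averages of $\gamma_{\rm in}(\mathcal I)^{-p}$ and of $\gamma_{\rm out}(\mathcal I)^{-p}$ over all sets $\mathcal I$ of $d+1$ concepts are at most $\kappa$.

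**Proof Sketch.** The regression matrices of $x_t$ on its past are $\Phi_\tau=AK^{-1}B_\tau A^+$. Call

$$
V_j=\operatorname{span}\{b_{ij}:i\in\mathrm{ch}(j)\}\subset\mathbb R^L
$$

the *signature* of concept $j$. Whatever $M$ is, $\sum_\tau\alpha_\tau\Phi_\tau a_j=0$ for all $\alpha\perp V_j$. For a candidate subspace $V$, we stack these combinations into a matrix $P_V$ and look for its kernel. The search over $V$ has fixed dimension.

The difficulty is resolution. Among $n$ signatures in fixed dimension, some are within $O(n^{-c})$ of each other, so the relevant singular value gaps are polynomially small. The operator norm of the regression error is of order $\sqrt{n/T}$, which is much larger.

We overcome this by estimating $(P_V^\top P_V+\lambda I)^{-1}$ with separate data for every block of $P_V$ and of $P_V^\top$. After linearization, each window of tokens contributes noise of rank one. Such noise matters only through its entrywise size times the Frobenius norm of the inverse. By A5, this product is small after $\tilde O(n/\delta^2)$ tokens. A greedy pass then discards kernel vectors that combine concepts already found. The full proof is in Appendices A.1–A.5.

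**Discussion.** The indeterminacy (2) cannot be removed under A1–A5. The model $(AS,\,S'KS,\,S'B_\tau S,\,S'\epsilon_t)$ generates the same activations as (1). It has no new lag edge, since $S'_{ik}(B_\tau)_{kl}S_{lj}\ne0$ implies $l\in\mathrm{pa}(k)\subseteq\mathrm{pa}(i)$ and hence $i\in\mathrm{ch}(l)\subseteq\mathrm{ch}(j)$. For $S,S'$ near the identity, rescaling its equations gives a model of the form (1) that satisfies A1–A5 with a slightly larger $\kappa$.

The theorem assumes neither stationarity nor mixing. Independent Laplace noise, as used in [1], satisfies A2 and A3, and for contracting dynamics the norm event has negligible probability (Appendix A.7). The following corollaries show when A5 holds and when (2) leaves only scalings.

**Corollary 1 (Generic Lag Profiles).** *Fix any lag graph satisfying A4, and let $L\ge(d+1)(d+4)$. Draw the profiles of its edges independently from densities bounded by $\phi$ and supported in the ball of radius $\kappa_0$. With probability at least $1-\beta$, A5 holds with a constant depending only on $d,L,\phi,\kappa_0,\beta$. Theorem 1 then applies under A1–A3.*

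*Proof.* Let constants here also depend on $\phi$ and $\kappa_0$. A set $\mathcal I$ of $d+1$ concepts has $k\le d(d+1)$ incoming profiles. If $\gamma_{\rm in}(\mathcal I)\le t\le1$, one of them lies within $\sqrt k\,t$ of the span of the others. Conditioning on the others bounds the probability of this by $Ct^{L-k+1}\le Ct^{4d+5}$. Since $p<4d+5$, we get $\mathbb E\,\gamma_{\rm in}(\mathcal I)^{-p}\le C$. The same holds for $\gamma_{\rm out}$. Apply Markov's inequality to the two averages. ∎

**Corollary 2 (Component-wise Recovery).** *Suppose $A$ has unit columns. On the event of Theorem 1, the following hold up to the order and signs of the concepts.*

1. *If no concept's child set is contained in another's, then $\|\hat a_j-a_j\|\le C\delta$ for all $j$.*
2. *If the same also holds for parent sets and $M$ is acyclic, then all entries of $M$ and $B_\tau$ are recovered within $C\delta$. Thresholding recovers both graphs exactly when their nonzero coefficients exceed $2C\delta$ in absolute value.*

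*Proof.* In case 1, (2) makes $S$ diagonal. The algorithm returns unit vectors $\hat a_j$, so $|S_{jj}|=1+O(\delta)$.

In case 2, $S'$ is also diagonal, and the diagonal entries of $S'KS$ are at least some $c$ in absolute value. For small $\delta_0$, the positions where $|\hat K_{ij}|>c/2$ include the true diagonal and lie in the support of $K$. An acyclic support has exactly one perfect matching, as used in [24]. This matching pairs the estimated equations with the estimated concepts. Dividing row $i$ of $\hat K$ and $\hat B_\tau$ by $\hat K_{ii}$ gives $S^{-1}KS$ and $S^{-1}B_\tau S$ with entrywise error $C\delta$. ∎

**Theorem 2 (Token Lower Bound).** *Let $m=n$ be sufficiently large and $\delta\le1/20$. Take $M=0$, i.i.d. noise $\epsilon_t\sim N(0,I)$, any lag matrices with $\sum_\tau\|B_\tau\|\le1/2$, and the stationary process. Suppose that for every orthogonal $A$, an estimator recovers all columns within $\delta$, up to order and sign, with probability at least $1/2$. Then it uses $T\ge cn/\delta^2$ tokens, for an absolute constant $c>0$. This holds even if it knows the $B_\tau$.*

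**Discussion.** Theorem 2 is proved in Appendix A.6. It includes models covered by Corollary 2, such as a directed cycle with self-loops and small random profiles. The token complexity of this class is therefore $n/\delta^2$ up to logarithms, with or without the restriction to polynomial time.

Token order is essential here. In these Gaussian models, the law of one activation determines only $A\operatorname{Cov}(z_t)A^\top$. No objective that depends only on that law can identify the concepts.

## 4 Implementation

The algorithm has three parts: regression, signature search, and concept selection. It first expresses the activations in an orthonormal basis of their span. On the successful event this span is the column space of $A$, so we take $m=n$. Set

$$
\mu=\frac{\delta}{\sqrt n},\qquad\lambda=\mu\delta,\qquad\eta=c_0\mu^2,\qquad h=\Big\lceil\frac C\eta\log\frac n\delta\Big\rceil,\qquad\ell=\Big\lceil C\log\frac n\delta\Big\rceil,
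$$

where $c_0$ is a small constant. Cut the stream into *windows* of $L+1$ tokens, *batches* of $h$ windows, and *rounds* of $2L$ batches. We use $\ell$ rounds followed by $\ell$ further batches.

### 4.1 Regression with Predictable Weights

In window $s$ of a batch, let $x_s^+$ be the last activation. Let $y_s\in\mathbb R^{nL}$ stack the other $L$, most recent first. Starting from $Q_0=I$, compute

$$
g_s=\eta\,Q_{s-1}^\top y_s\,\mathbf 1\{\eta\|y_s\|^2\le1\},\qquad Q_s=Q_{s-1}-y_sg_s^\top,\qquad[\hat\Phi_1\cdots\hat\Phi_L]=\sum_{s=1}^hx_s^+g_s^\top. \tag{3}
$$

Each weight $g_s$ is determined before its response $x_s^+$ is seen. For $\alpha\in\mathbb R^L$, write $\Phi(\alpha)=\sum_\tau\alpha_\tau\Phi_\tau$, and similarly $\hat\Phi(\alpha)$.

### 4.2 Signature Search

For $r=1,\dots,d$, take a $c\sqrt\lambda$-net of the $r$-dimensional subspaces of $\mathbb R^L$. Distance is the operator norm of the difference of the orthogonal projections. For each $V$ in the net, fix an orthonormal basis $\alpha_1,\dots,\alpha_{L-r}$ of $V^\perp$, and let $P_V$ be the vertical stack of the matrices $\Phi(\alpha_k)$.

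In each round, form two estimates $\hat P_V$ and $\hat P_V'$, using a different batch for each of their $2(L-r)$ blocks. Compute

$$
\hat G_V=\lambda\big(\hat P_V'^{\top}\hat P_V+\lambda I\big)^{-1}. \tag{4}
$$

If this matrix exists and $\|\hat G_V\|\ge1/2$, the round *proposes* a top left singular vector of it. Add a proposal to the list $\mathcal L_r$ if more than half of the rounds, for the same $V$, propose a vector within $6C_2\delta$ of it up to sign. The constant $C_2$ is given by Lemma 4.

### 4.3 Concept Selection and Relation Estimation

Go through $\mathcal L_1,\dots,\mathcal L_d$ in this order. Keep a vector if its distance from the span of every set of at most $d^2$ previously kept vectors exceeds

$$
\theta=\frac1{2\kappa^4\sqrt d}.
$$

Report failure if more than $n$ vectors are kept. The kept vectors are the columns $\hat a_j$ of $\hat A$.

Repeat the search and selection with every $\hat\Phi_\tau$ transposed. This gives the rows $\hat w_i^\top$ of $\hat W$. Finally, set $\hat K=\hat W\hat A$, and let $(\hat B_\tau)_{ij}$ be the median of $\hat w_i^\top\hat\Phi_\tau\hat a_j$ over the last $\ell$ batches.

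The nets have $(n/\delta)^{O(dL)}$ points, and each selection test examines $O(n^{d^2})$ spans. Since A5 forces $L>d$, this gives the stated running time, counting standard matrix factorizations as polynomial cost.

## 5 Related Work

**Causal Representation Learning.** Population identifiability of latent temporal models has been established through non-Gaussianity [1, 4], sparse influence with sufficient variability [5], and nonstationarity [6]. The indeterminacy (2) is of the graph-preserving kind studied by Lachapelle et al. [7]. Haufe et al. [8] fit mixed autoregressive sources under a group sparsity penalty, and Reale et al. [9] use lag exclusions to identify structural autoregressions of observed variables. The finite-sample results of [10, 11] use interventions or several environments. We know of no earlier polynomial-time guarantee with nearly linear sample size for (1) with lagged edges between different concepts.

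**Blind Source Separation and Tensor Decomposition.** Auddy and Yuan [3] give an efficient ICA estimator with sample size of order $\max(n^2,n/\delta^2)$, together with their low-degree lower bound. Theorem 1 avoids that bound by using temporal structure. Joint diagonalization [12, 13] treats diagonal lag matrices, whereas ours need not be simultaneously diagonalizable. Without noise, our kernel characterization is an instance of block-term decomposition [14] and of finding low-rank matrices in a subspace [15]. It is also related to recovering sparse vectors in a subspace [16, 17]. Our contribution is recovery when the estimation error exceeds the singular value gaps by a polynomial factor.

**Perturbation Theory and Adaptive Regression.** Chen, Cheng and Fan [18] showed that asymmetry removes bias in low-rank spectral estimation, an idea that (4) also uses. Lemma 1 builds on second-moment expansions of determinants with independent entries [19, 20]. It also uses the affine dependence of determinants on rank-one updates, as in [21]. The recursion (3) is a variant of the decorrelation method of Deshpande et al. [22], and A3 is a conditional small-ball assumption in the style of [23].

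## 6 Conclusion

Consider well-conditioned linear temporal-instantaneous models with no more concepts than dimensions and with sparse, diverse lags. For fixed degree and lag order, polynomial-time recovery in these models needs only a nearly linear number of tokens, and no method can use substantially fewer. The time-delayed relations supply the identifying information, so independent non-Gaussian noise is unnecessary. Natural next questions are whether the same token count is possible for overcomplete dictionaries, and whether the exponent of the running time can be made independent of $d$ and $L$.

## A Technical Appendices

### A.1 Inversion under Rank-One Martingale Noise

**Lemma 1.** *Let $E_1,\dots,E_N$ be square random matrices of rank at most one that are martingale differences for a filtration $(\mathcal G_s)$. Put $E=\sum_sE_s$. Suppose that, almost surely,*

$$
\sum_s\mathbb E\big[\langle E_s,Z\rangle^2\mid\mathcal G_{s-1}\big]\le\sigma^2\|Z\|_F^2\quad\text{for all matrices }Z.
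$$

*Let $X$ be deterministic and invertible, with $R=X^{-1}$ and $q=\sigma^2\|R\|_F^2\le1/8$. Then $X+E$ is invertible on an event $\Omega$ of probability at least $1-8q$, and for every deterministic $U$,*

$$
\mathbb E\Big[\mathbf 1_\Omega\,\big\|U\big((X+E)^{-1}-R\big)\big\|_F^2\Big]\le72\,q\,\|UR\|_F^2 .
$$

*Proof.* **Step 1: A supermartingale.** Fix a matrix $Y$ and let $f(Z)=\det(I+YZ)-1$. Its second derivative in any rank-one direction vanishes identically. Derivatives commute, so the same is true of each derivative tensor $D^kf$. Hence

$$
D^kf(Z+E_s)=D^kf(Z)+D^{k+1}f(Z)[E_s].
$$

Let $\Gamma_s$ be the conditional covariance operator of $E_s$ on the space of matrices. Put $\Lambda_s=\sigma^2\mathrm{Id}-\sum_{r\le s}\Gamma_r$. This operator is positive semidefinite and $\mathcal G_{s-1}$-measurable. With $Z_s=\sum_{r\le s}E_r$, define the finite sum

$$
\Psi_s=\sum_{k\ge0}\frac1{k!}\big\langle D^kf(Z_s),\,\Lambda_s^{\otimes k}D^kf(Z_s)\big\rangle .
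$$

Write $F_k=D^kf(Z_{s-1})$. The terms linear in $E_s$ have conditional mean zero, so

$$
\mathbb E[\Psi_s\mid\mathcal G_{s-1}]=\sum_k\frac1{k!}\Big\langle F_k,\big(\Lambda_s^{\otimes k}+k\,\Gamma_s\otimes\Lambda_s^{\otimes(k-1)}\big)F_k\Big\rangle\le\Psi_{s-1}.
$$

For the inequality, expand $\Lambda_{s-1}^{\otimes k}=(\Lambda_s+\Gamma_s)^{\otimes k}$. The $k$ terms with one factor $\Gamma_s$ contribute equally because $F_k$ is symmetric. The terms with more such factors are positive semidefinite. Therefore $\mathbb Ef(E)^2\le\mathbb E\Psi_N\le\Psi_0$.

**Step 2: The determinant.** The polynomial $f$ has degree at most one in each entry. So $\Psi_0$ is the sum of its squared coefficients, those of degree $k$ weighted by $\sigma^{2k}$. By the principal minor expansion and Cauchy–Binet,

$$
f(Z)=\sum_{k\ge1}\ \sum_{|\mathcal I|=|\mathcal J|=k}\det Y_{\mathcal I\mathcal J}\,\det Z_{\mathcal J\mathcal I}.
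$$

Each minor of $Z$ has $k!$ monomials with coefficients $\pm1$, and different minors share no monomial. Cauchy–Binet and Hadamard's inequality give $\sum_{\mathcal J}(\det Y_{\mathcal I\mathcal J})^2\le\prod_{i\in\mathcal I}\|Y_{i\cdot}\|^2$. Thus $\Psi_0\le\sum_{k\ge1}(\sigma\|Y\|_F)^{2k}$, and

$$
\mathbb E\big(\det(I+YE)-1\big)^2\le2\sigma^2\|Y\|_F^2\quad\text{whenever }\sigma^2\|Y\|_F^2\le\tfrac12. \tag{5}
$$

**Step 3: The inverse.** Let $\Delta=\det(I+RE)$ and $\Omega=\{\Delta\ge1/2\}$. By (5) and Chebyshev's inequality, $\Pr(\Omega)\ge1-8q$. On $\Omega$, put $\tilde R=(X+E)^{-1}$. The matrix determinant lemma and the identity $\tilde R-R=-RE\tilde R$ give

$$
\det\big(I+(R-tRba^\top R)E\big)-\Delta=t\,\Delta\,a^\top(\tilde R-R)b .
$$

For nonzero vectors $a,b$, choose $t=\|R\|_F/(\|R^\top a\|\,\|Rb\|)$. Then $\|R-tRba^\top R\|_F\le2\|R\|_F$. Two applications of (5) bound the $L^2$ norm of the left side by $3\sqrt2\,\sigma\|R\|_F$. Hence

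$$
\mathbb E\big[\mathbf 1_\Omega\,(a^\top(\tilde R-R)b)^2\big]\le72\,\sigma^2\|R^\top a\|^2\|Rb\|^2 .
$$

Sum over the rows $a^\top$ of $U$ and the coordinate vectors $b$. ∎

### A.2 The Regression Error

In Appendices A.2–A.5 we use a fixed orthonormal basis of the column space of $A$. Then $A$ and $W$ are square, with singular values in $[\kappa^{-2},\kappa^2]$, and

$$
\Phi_\tau=W^{-1}B_\tau A^{-1}.
$$

By A1 and A4, $\|B_\tau\|\le d\kappa$, so $\|\Phi_\tau\|\le C$. With $\Phi=[\Phi_1\cdots\Phi_L]$ we have $x_s^+=\Phi y_s+\xi_s$. Given the history before the response, $\xi_s$ has mean zero and covariance at most $CI$.

Let $\mathcal N$ be the event $\max_{t\le T}\|z_t\|^2\le\kappa n/\delta^2$. For small $c_0$, all indicators in (3) equal one on $\mathcal N$.

**Lemma 2.** *In each batch,*

$$
\hat\Phi-\Phi=\sum_s\xi_sg_s^\top-\Phi Q_h,\qquad\sum_sg_sg_s^\top\preceq\eta I,\qquad\Pr\big(\mathcal N\cap\{\|Q_h\|>\eta\}\big)\le\eta^3 .
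$$

*Proof.* The identity follows from $\sum_sy_sg_s^\top=I-Q_h$. Next,

$$
Q_s^\top Q_s=Q_{s-1}^\top Q_{s-1}-(2/\eta-\|y_s\|^2)\,g_sg_s^\top\preceq Q_{s-1}^\top Q_{s-1}-\eta^{-1}g_sg_s^\top .
$$

Summing over $s$ gives the second claim.

Let $v_s$ be a fixed column of $Q_s$, and let $\chi_s$ indicate that the first $s$ indicators in (3) equal one. When $\chi_s=1$, the last display gives $\|v_s\|^2\le\|v_{s-1}\|^2-\eta\langle y_s,v_{s-1}\rangle^2$. By A1 and A3, given the earlier windows, $|\langle y_s,v_{s-1}\rangle|\ge\kappa^{-2}\|v_{s-1}\|$ with probability at least $1/\kappa$. Hence

$$
\mathbb E\big[\chi_s\|v_s\|^2\big]\le(1-\eta\kappa^{-5})\,\mathbb E\big[\chi_{s-1}\|v_{s-1}\|^2\big].
$$

By the choice of $h$, $\mathbb E[\chi_h\|Q_h\|_F^2]\le nL\,e^{-\eta h\kappa^{-5}}\le\eta^5$. Markov's inequality finishes the proof. ∎

### A.3 The Geometry of Signatures

For sets of concepts, write

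$$
\mathcal J(\mathcal I)=\{j:\mathrm{ch}(j)\subseteq\mathcal I\},\qquad\mathcal A_{\mathcal J}=\operatorname{span}\{a_j:j\in\mathcal J\}.
$$

By A4, $|\mathcal J(\mathcal I)|\le d\,|\mathcal I|$. We say that a set $\mathcal J$ of at most $d^2$ concepts *controls* $V$ if there are weights $s_j>0$ with

$$
\|P_VAu\|^2+\lambda\|Au\|^2\ge\sum_{j\notin\mathcal J}s_j^2u_j^2\quad\text{for all }u,\qquad\sum_{j\notin\mathcal J}s_j^{-4}\le C_1n. \tag{6}
$$

**Lemma 3.** *For a suitable $C_1=C_1(d,L,\kappa)$:*

*(a) Every subspace $V$ of dimension $r\le d$ is controlled by $\mathcal J(\mathcal I)$ for some set $\mathcal I$ of size $r$.*

*(b) The signature $V_j$ has dimension $d_j$. If $V$ is within $c\sqrt\lambda$ of $V_j$, then $\{j\}$ controls $V$ and $\|P_Va_j\|\le\frac12\sqrt\lambda\,\|a_j\|$.*

*Proof.* Since $\|W\|\le\kappa^2$,

$$
\|P_VAu\|^2\ge\kappa^{-4}\sum_i\operatorname{dist}\Big(\sum_{j\in\mathrm{pa}(i)}u_jb_{ij},\,V\Big)^2. \tag{7}
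$$

Let $\rho_i$ be the minimum of the $i$-th distance over unit vectors $u$ supported on $\mathrm{pa}(i)$. Sort these numbers as $\rho_{(1)}\le\dots\le\rho_{(n)}$.

*(a)* Suppose a set $\mathcal I'$ of size $d+1$ contains $r+1$ indices with $\rho_i\le t$. Take the minimizing combination of profiles for each of them. The $r+1$ projections of these vectors onto $V$ are linearly dependent. A unit vector of dependence coefficients then shows that $\gamma_{\rm in}(\mathcal I')\le\sqrt{d+1}\,t$.

For $k>r$, at least $\max\{1,\binom k{d+1}\}\ge(k/(d+1))^{d+1}$ sets $\mathcal I'$ contain $r+1$ of the first $k$ indices. So A5 gives

$$
\Big(\frac k{d+1}\Big)^{d+1}\big(\sqrt{d+1}\,\rho_{(k)}\big)^{-p}\le\kappa n^{d+1}.
$$

Thus $\rho_{(k)}\ge c(k/n)^{(d+1)/p}$. Since $4(d+1)<p$, it follows that $\sum_{k>r}\rho_{(k)}^{-4}\le Cn$.

Let $\mathcal I$ consist of the first $r$ indices. Each $j\notin\mathcal J(\mathcal I)$ has a child $i\notin\mathcal I$. Choose one and set $s_j=\kappa^{-2}\rho_i$. Each $i$ is chosen at most $d$ times, so (7) gives (6), even without the term in $\lambda$.

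*(b)* Let $\gamma_*$ be the minimum of $\gamma_{\rm in}$ over sets of size $d+1$. By A5, $\gamma_*\ge(\kappa n^{d+1})^{-1/p}\ge cn^{-1/4}$. The same lower bound holds for smaller sets. In particular, $\dim V_j=d_j$.

First take $V=V_j$. Then $\rho_i=0$ for $i\in\mathrm{ch}(j)$, so the set in (a) is $\mathcal I=\mathrm{ch}(j)$. Fix $i\in\mathcal I$. Subtracting an element of $V_j$ from $\sum_ku_kb_{ik}$ changes only the coefficients of edges leaving $j$, and all edges involved enter $\mathcal I$. So the $i$-th distance in (7) is at least $\gamma_*\|u_{\mathrm{pa}(i)\setminus\{j\}}\|$. We may therefore add the weights $s_k=\kappa^{-2}\gamma_*$ for $k\in\mathcal J(\mathcal I)\setminus\{j\}$. There are at most $d^2$ of them, and each has $s_k^{-4}\le Cn$.

Finally, $\|P_Vv\|$ is the Frobenius norm of $[\Phi_1v\cdots\Phi_Lv]$ times the projection onto $V^\perp$. If $V$ is within $c\sqrt\lambda$ of $V_j$ and $c$ is small, then

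$$
\big|\,\|P_Vv\|-\|P_{V_j}v\|\,\big|\le\tfrac12\sqrt\lambda\,\|v\|\quad\text{for all }v.
$$

Hence (6) holds for $V$ after dividing the weights by $\sqrt2$. The last claim follows from $P_{V_j}a_j=0$. ∎

### A.4 Analysis of One Round

Let $G_V=\lambda(P_V^\top P_V+\lambda I)^{-1}$.

**Lemma 4.** *Suppose $\mathcal J$ controls $V$, and let $\Pi$ be the orthogonal projection onto $\mathcal A_{\mathcal J}^\perp$. For each round there is an event, determined by the end of that round, with conditional probability at least $0.9$ given the earlier rounds. If it occurs and every batch of the round has $\|Q_h\|\le\eta$, then $\hat G_V$ exists and*

$$
\|\hat G_V-G_V\|\le\tfrac14,\qquad\|\Pi\hat G_V\|\le C_2\delta .
$$

*Proof.* **Step 1: Population bounds.** Write $P=P_V$, $H=(P^\top P+\lambda I)^{-1}$ and $D=\operatorname{diag}(s_j)_{j\notin\mathcal J}$. Let $F$ consist of the rows of $A^{-1}$ indexed outside $\mathcal J$. Then (6) says $\|DFH^{1/2}\|\le1$. Also $\Pi=\Pi A_{\mathcal J^c}F$, where $A_{\mathcal J^c}$ holds the columns outside $\mathcal J$. In the Schatten 4-norm,

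$$
\|\Pi H^{1/2}\|_4\le\kappa^2\|D^{-1}\|_4\le Cn^{1/4},\qquad\|H^{1/2}\|_4\le Cn^{1/4}+\sqrt{d/\lambda}\le Cn^{1/4}/\delta .
$$

The second bound uses $\operatorname{rank}(I-\Pi)\le d^2$. Hölder's inequality now gives

$$
\|H\|_F\le\frac{C\sqrt n}{\delta^2},\qquad\|\Pi H\|_F+\|H^{1/2}\|_F\le\frac{C\sqrt n}\delta,\qquad\|\Pi H^{1/2}\|_F\le C\sqrt n .
$$

**Step 2: Linearization.** Direct multiplication verifies that

$$
X=\begin{pmatrix}\mu I&P^\top\\-P&\delta I\end{pmatrix}\quad\text{has inverse}\quad R=\begin{pmatrix}\delta H&-HP^\top\\PH&\delta^{-1}(I-PHP^\top)\end{pmatrix}.
$$

Put $U=[\Pi\ \ 0]$. Since $\|PH^{1/2}\|\le1$, Step 1 yields

$$
\mu\|R\|_F\le C,\qquad\mu\|UR\|_F\le C\delta. \tag{8}
$$

Define $\hat X$ by replacing $P^\top$ with $\hat P_V'^\top$ and $P$ with $\hat P_V$. By the Schur complement formula, $G_V$ and $\hat G_V$ are the upper left blocks of $\mu R$ and $\mu\hat X^{-1}$.

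**Step 3: Noise.** By Lemma 2, $\hat X=X+E+E'$, where $E'$ collects the terms containing $Q_h$. Each window contributes to at most one block of $E$. Its contribution is $-\xi_sg_s(\alpha)^\top$ or $g_s(\alpha)\xi_s^\top$, where $g_s(\alpha)$ combines the $L$ blocks of $g_s$ with the unit coefficient vector $\alpha$.

These contributions have rank at most one. They are martingale differences when $\mathcal G_{s-1}$ is the history just before the response of window $s$. In each batch, $\sum_sg_s(\alpha)g_s(\alpha)^\top\preceq\eta I$, so

$$
\sum_s\mathbb E\big[(\xi_s^\top Zg_s(\alpha))^2\mid\mathcal G_{s-1}\big]\le C\eta\|Z\|_F^2 .
$$

Different batches occupy different blocks. Hence Lemma 1 applies, conditionally on the earlier rounds, with $\sigma^2=C\eta$. By (8), $q\le Cc_0$. For small $c_0$, Markov's inequality shows that with probability at least $0.9$, the inverse $\tilde R=(X+E)^{-1}$ exists and

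$$
\mu\|\tilde R-R\|_F\le\tfrac18,\qquad\mu\|U(\tilde R-R)\|_F\le\delta .
$$

This is the event in the statement.

**Step 4: Bias.** On this event $\|\tilde R\|\le C/\mu$. The bounds on $Q_h$ give $\|E'\|\le C\eta=Cc_0\mu^2$. For small $c_0$, the Neumann series shows that $\hat X$ is invertible and

$$
\mu\|\hat X^{-1}-\tilde R\|\le2\mu\|\tilde R\|^2\|E'\|\le Cc_0\mu\le\delta .
$$

Combine this with Step 3 and (8), taking $\delta_0\le1/8$. ∎

### A.5 Proof for Theorem 1

**Step 1: The successful event.** Pair every net point with a controlling set from Lemma 3(a). For each $j$, also pair a net point nearest to $V_j$ with $\{j\}$. There are $(n/\delta)^{O(dL)}$ pairs. For a given pair, call a round *good* if the event of Lemma 4 occurs. By the Azuma–Hoeffding inequality, more than half of the rounds are good except with probability $e^{-c\ell}$.

The transposed matrices $\Phi_\tau^\top=(A^\top)^{-1}B_\tau^\top(W^\top)^{-1}$ have the same form, with $W^\top$ in place of $A$ and the lag graph reversed. Lemmas 3 and 4 apply to them, using $\gamma_{\rm out}$.

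By Lemma 2 and a union bound, outside $\mathcal N^c$ and an event of probability $1/(2n)$, every batch has $\|Q_h\|\le\eta$ and every pair in both searches has a majority of good rounds. Work on this event.

Since $\sum_sy_sg_s^\top=I-Q_h$ is invertible, the activations span the column space of $A$. The algorithm commutes with orthogonal changes of basis, which justifies our fixed basis.

**Step 2: The lists.** A proposal $v$ from a good round satisfies $\|\Pi v\|\le2C_2\delta$, because its singular value is at least $1/2$. Two majorities intersect, so every listed vector is within $6C_2\delta$ of such a proposal, up to sign. Hence:

(i) Every $v\in\mathcal L_r$ is within $8C_2\delta$ of a *representative* $\bar v\in\mathcal A_{\mathcal J(\mathcal I)}$, for some $\mathcal I$ of size $r$.

At the net point nearest to $V_j$, Lemma 3(b) gives $\|G_V\|\ge4/5$. Every good round for the pair $(V,\{j\})$ therefore makes a proposal, which lies within $3C_2\delta$ of $\pm a_j/\|a_j\|$. These proposals pass the vote. Hence:

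(ii) For every $j$, the list $\mathcal L_{d_j}$ contains a vector within $3C_2\delta$ of $\pm a_j/\|a_j\|$.

**Step 3: Selection.** Any $k\le d^2+1$ kept vectors are unit vectors with Gram determinant at least $\theta^{2(k-1)}$. So their smallest singular value is at least a constant. For small $\delta_0$, the same is true of their representatives.

We label the kept vectors by distinct concepts so that the vector labeled $j$ has representative $\bar v_j\in\mathcal A_{\mathcal J(\mathrm{ch}(j))}$. We show by induction that after $\mathcal L_r$ is processed, the labels are exactly the concepts with $d_j\le r$.

*Every kept vector can be labeled.* Suppose $v\in\mathcal L_r$ is kept, and let $\mathcal I$ be as in (i). Each used label $k\in\mathcal J(\mathcal I)$ has its representative in $\mathcal A_{\mathcal J(\mathcal I)}$. If all these labels were used, this space would contain $|\mathcal J(\mathcal I)|+1$ independent representatives, which is impossible. So some $j\in\mathcal J(\mathcal I)$ is unused. By induction $d_j\ge r$, which forces $\mathrm{ch}(j)=\mathcal I$. Give $v$ the label $j$.

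*Every label is used.* Suppose some $j$ with $d_j=r$ is unused after $\mathcal L_r$ is processed. Let $\mathcal T=\{k:\mathrm{ch}(k)=\mathrm{ch}(j)\}$. Its members share a child, so $|\mathcal T|\le d$.

A used label $k\notin\mathcal T$ has $d_k\le r$, so $\mathrm{ch}(j)\not\subseteq\mathrm{ch}(k)$, and $A^{-1}\bar v_k$ vanishes on $\mathcal T$. Fewer than $|\mathcal T|$ used labels lie in $\mathcal T$. Thus some unit vector $u$ supported on $\mathcal T$ is orthogonal to all the $A^{-1}\bar v_k$.

Choose $l\in\mathcal T$ with $|u_l|\ge d^{-1/2}$. The functional $v\mapsto\langle u,A^{-1}v\rangle$ has norm at most $\kappa^2$ and vanishes on all representatives. So $a_l/\|a_l\|$ is at distance at least $2\theta$ from their span.

Now consider the vector that (ii) provides for $l$. Whether kept or rejected, it lies within $\theta$ of a combination of at most $d^2$ kept vectors. The singular value bound shows that the coefficients of this combination are at most $C$. So $a_l/\|a_l\|$ is within $\theta+C\delta$ of the span of the representatives. For small $\delta_0$ this is a contradiction, and the induction is complete.

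**Step 4: The matrices $S$ and $S'$.** Put $S=A^{-1}[\bar v_1\cdots\bar v_n]$. It satisfies (2), and the columns of $\hat A-AS$ have norm at most $C\delta$.

For each $j$, the matrix $S$ maps the coordinate subspace indexed by $\mathcal J(\mathrm{ch}(j))$ into itself, with smallest singular value at least $c$ on that subspace. So $S$ is invertible, and $S^{-1}$ also satisfies (2) and has bounded entries. This pattern has at most $d^2$ entries per column and $d$ per row. Hence $\|S\|,\|S^{-1}\|\le C$. The transposed search gives $\hat W$ and $S'$ in the same way.

**Step 5: The relations.** Since $WA=K$ and $W\Phi_\tau A=B_\tau$,

$$
\hat w_i^\top\hat a_j=(S'KS)_{ij}+O(\delta),\qquad\hat w_i^\top\Phi_\tau\hat a_j=(S'B_\tau S)_{ij}+O(\delta).
$$

The unit vectors $\hat w_i,\hat a_j$ are determined before the last $\ell$ batches. In each of these batches, Lemma 2 writes $\hat w_i^\top(\hat\Phi_\tau-\Phi_\tau)\hat a_j$ as a martingale sum with conditional variance at most $C\eta$, plus a bias of at most $C\eta$. By Chebyshev's inequality, the sum is at most $\delta$ in absolute value with conditional probability at least $0.9$. Azuma–Hoeffding and a union bound show that all $Ln^2$ medians have error at most $C\delta$, outside a further event of probability $1/(2n)$. ∎

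### A.6 Proof for Theorem 2

Choose $e^{cn}$ unit vectors $u\perp e_1$ with pairwise distances at least $1$. Let $A_u$ rotate $e_1$ toward $u$ by the angle $\arcsin(3\delta)$, fixing the orthogonal complement of their plane.

For $u\ne u'$, the distance between $A_ue_1$ and $A_{u'}e_1$ lies in $[3\delta,6\delta]$. Every other signed column of $A_{u'}$ is at distance at least $\sqrt2-6\delta>2\delta$ from $A_ue_1$. So a successful estimate determines $u$.

The spectral density of $z_t$, normalized so that white noise has density $I$, has eigenvalues in $[4/9,4]$. The covariance $\Sigma$ of $(z_1,\dots,z_T)$ therefore does too. The observations have covariance $\Sigma_u=(I\otimes A_u)\Sigma(I\otimes A_u)^\top$, and

$$
\mathrm{KL}\big(N(0,\Sigma_u)\,\|\,N(0,\Sigma)\big)\le C\|\Sigma_u-\Sigma\|_F^2\le CT\|A_u-I\|_F^2\le CT\delta^2,
$$

with absolute constants. By Fano's inequality, the average success probability is at most $(CT\delta^2+\log2)/(cn)$. For large $n$, this is at least $1/2$ only if $T\ge c'n/\delta^2$. ∎

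### A.7 Independent Noise

Suppose the noise is i.i.d. in time and has independent centered components with unit variance and bounded fourth moments. Then A2 is immediate.

Given $\mathcal F_t$, the stack $(z_{t+1},\dots,z_{t+L})$ is a fixed vector plus $\Theta^{-1}(\epsilon_{t+1},\dots,\epsilon_{t+L})$. Here $\Theta$ is block triangular with blocks $K$ and $-B_\tau$, so $\|\Theta\|\le C$. Every unit projection $\zeta$ of the stack therefore satisfies $\mathbb E\zeta^2\ge c$ and $\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2$, conditionally on $\mathcal F_t$. The Paley–Zygmund inequality gives A3 after enlarging $\kappa$.

Suppose also that the noise is Laplace or Gaussian, the process is stationary, and $\sum_\tau\|K^{-1}B_\tau\|\le1-1/\kappa$. Then $\|z_t\|$ is a $\kappa^2$-Lipschitz function of the noise, with mean at most $\kappa^2\sqrt n$. Under these product laws, a 1-Lipschitz function exceeds its mean by $s$ with probability at most $Ce^{-cs}$ [25]. After enlarging $\kappa$ again, the norm event in Theorem 1 has probability at most $CTe^{-c\sqrt n/\delta}$.

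### A.8 Limitations

The results require $n\le m$, as does the theorem of [1], and do not cover overcomplete dictionaries. The conditional mean must be exactly linear and the lag graph exactly sparse. The exponent of the running time grows with $dL$, so the algorithm as written is not a practical training procedure. We do not claim that $(d+1)(d+4)$ lags are necessary, and we have not tested A1–A5 on LLM activations.
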